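\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{A threshold for fast multiplication of mixed-free matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-freeness is the property of ordered matrices through which bounded twin-width is usually established. Kozma, Lee, and Opler showed that a $d$-mixed-free binary $n\times n$ matrix can, after preprocessing, be multiplied with a real vector in time $2^{\fO(d)}n$, and that their approach cannot bring the factor below $2^{\Omega(\sqrt d)}$. We study how far the dependence on $d$ can be improved by other approaches.

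The answer changes when $n$ becomes doubly exponential in $d$. For large $d$ and $n\ge 2^d$, every algebraic algorithm needs $2^{\Omega(d)}n/\log n$ operations in the worst case, so the exponential factor is necessary in bounds of the form $f(d)\cdot n$. It can, however, be removed from the leading term. If the matrix is given in a $d$-mixed-free order, $d$ is known, and real arithmetic has unit cost, then time $d^{\fO(1)}n+2^{2^{\fO(d\log d)}}$ per vector suffices. So does $\fO(2^{\eps d}n)+2^{2^{\fO(d)}}$ for every fixed $\eps>0$, and for small $\eps$ this additive term is optimal up to the constant in the top exponent. In contrast, rectangle-decompositions, discrete derivatives, and Hamming-sums can have size $2^{\Omega(d)}n$ in every ordering, for arbitrarily large $n$.

The same method multiplies a $d$-mixed-free real matrix with an arbitrary matrix in $\widetilde{\fO}(n^2)$ time for $d\le(\log n)^{1/5}$. The previous bound gives this for $d\in\fO(\log\log n)$.
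\end{abstract}

\section{Introduction}\label{sec1}

Many computations apply one fixed matrix to a long sequence of vectors. The matrix can then be preprocessed, and what matters is the cost of a single product. For almost all binary $n\times n$ matrices this cost is within a logarithmic factor of $n^2$, see~\cite{JS}, so substantial savings must come from the structure of the input. A recent line of work obtains such savings from bounded VC-dimension~\cite{ABM}, bounded twin-width~\cite{TW5,BGKM,KLO}, and linear neighborhood complexity~\cite{BDPST}.

In the last two cases the dependence on $n$ is settled. Bonnet, Duron, Pilipczuk, Soko{\l}owski, and Toru\'nczyk~\cite{BDPST} achieve $\fO(n^2)$ preprocessing and $\fO(n)$ time per product, with constants that depend on the class. What remains is the dependence on the structural parameter, which Kozma, Lee, and Opler~\cite{KLO} made explicit for ordered input. A product takes time $\fO(dn)$ if the matrix is $d$-twin-ordered, and time $2^{\fO(d)}n$ under the weaker assumption that it is \emph{$d$-mixed-free}. The second case is the typical one in applications, since bounds on twin-width are usually proved by exhibiting a mixed-free ordering~\cite{TW1}.

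Both bounds of~\cite{KLO} rest on a partition of the $1$-entries into few rectangles. The same paper shows that $d$-mixed-free matrices may need $2^{\Omega(\sqrt d)}n$ rectangles. This is a limitation of one method, and it leaves open whether the multiplication itself has a cost that is superpolynomial in $d$.

In this paper we show that the answer depends on the size of the matrix. The cost per row is exponential in $d$, for all algebraic algorithms, over a range of $n$ that extends from singly to doubly exponential in $d$. For sufficiently large $n$ it is polynomial in $d$.

\smallskip
\noindent\emph{Mixed-free and grid-free matrices.}
A \emph{$k$-division} of a matrix partitions its rows into $k$ non-empty intervals, and likewise its columns, which cuts the matrix into $k^2$ \emph{cells}. A matrix is \emph{mixed} if it has two different rows and two different columns. It is \emph{$k$-mixed-free} if every $k$-division has a cell that is not mixed, and \emph{$k$-grid-free} if every $k$-division has an all-zero cell. We use these terms for real as well as binary matrices. Every $k$-grid-free matrix is $k$-mixed-free. We write $|A|$ for the number of non-zero entries of $A$. Logarithms are in base two, and $\widetilde{\fO}(\cdot)$ hides factors polylogarithmic in $n$.

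\smallskip
\noindent\emph{Model of computation.}
As in~\cite{KLO}, vectors are real and scalar operations have unit cost. Our preprocessing also takes square roots, in order to compute roots of unity for the fast Fourier transform (FFT).

Our general lower bound holds for \emph{algebraic algorithms}, i.e., finite algebraic computation trees. Such an algorithm may depend on $M$ in any way and may use arbitrary real constants. It accesses $v$ through $+,-,\times,\div$ and comparisons, and we count only its arithmetic operations. A special case is a \emph{linear circuit}: a sequence of gates $\alpha x+\beta y$ with real \emph{coefficients} $\alpha,\beta$. Here $x$, $y$, and the outputs are entries of $v$, earlier gates, or zero.

\smallskip
\noindent\emph{Our results.}
The algorithm has three ingredients: (i) a reduction from mixed-free to grid-free matrices, (ii) a decomposition of grid-free matrices into few blocks of bounded size, and (iii) a method for applying one block to many vectors at once.

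The first ingredient is known. Following~\cite{KLO}, the \emph{discrete derivative} of an $n\times n$ matrix $M$ is the matrix $D$ with
\[
D_{i,j}=M_{i,j}-M_{i-1,j}-M_{i,j-1}+M_{i-1,j-1},
\]
where entries with an index $0$ are zero. We only need $i,j\in[n]$. If $S$ is the lower triangular all-ones matrix, then $M=SDS^{\intercal}$. Multiplying by $S$ or $S^\intercal$ takes linear time, so it suffices to multiply by $D$. The following observation is the one behind the bound on corners in~\cite[Lemma~8]{PSZ}.

\begin{restatable}{lemma}{lemder}\label{lem:der}
The discrete derivative of a $d$-mixed-free real matrix is $2d$-grid-free.
\end{restatable}

The Marcus-Tardos theorem~\cite{MT}, with Fox's bound~\cite{Fox}, now gives $|D|\in 2^{\fO(d)}n$, and the algorithm of~\cite{KLO} spends constant time on each non-zero entry. Our second ingredient says that these entries, although exponentially many per row, are strongly clustered. A \emph{$b$-block} is a matrix whose non-zero entries lie in at most $b$ rows and at most $b$ columns, not necessarily consecutive.

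\begin{restatable}{lemma}{lemblocks}\label{lem:blocks}
For all integers $k\ge2$ and $k\le s\le 2^k$ there is an integer $b\ge s$, with $b\in 2^{\fO(k\log(2k/\log s))}$, such that the non-zero entries of every $k$-grid-free $n\times n$ matrix can be partitioned into at most $(s+2)\lceil n/b\rceil$ many $b$-blocks. The partition can be found in time $\fO((n+b)^2)$.
\end{restatable}

For $s=k$ and $n\ge b$, the side lengths of the blocks add up to only $\fO(kn)$. A single block is still expensive to apply. But $b$ does not depend on $n$, so if $M$ is binary and large, the same blocks occur many times. This allows us to use rectangular matrix multiplication within a single matrix-vector product, in the following form.

\begin{restatable}{lemma}{lembatch}\label{lem:batch}
Let $b\ge2$, $r=\lceil\log(b+1)\rceil$, and $\mu=r^4\log r$. There is an integer $N\in2^{\fO(\mu)}$ such that every $A\in\R^{b\times b}$ can be preprocessed in time $2^{\fO(\mu)}$, after which it can be multiplied with any $N$ vectors in total time $\fO(\mu bN)$. If the entries of $A$ lie in $[-2,2]$, the multiplication is a linear circuit with coefficients in $[-1,1]$.
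\end{restatable}

The three lemmas give our upper bound.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Given $d\ge 2$ and a $d$-mixed-free matrix $M\in\{0,1\}^{n\times n}$, we can preprocess $M$ in time $\fO(n^2)+F(d)$ and then compute $Mv$, for any $v\in\R^n$, in time $f(d)\cdot n+F(d)$. Here we may take either
\begin{enumerate}[(a)]
\item $f(d)\in\fO(d^5\log^5d)$ and $F(d)\in2^{2^{\fO(d\log d)}}$, or
\item $f(d)\in\fO_\eps(2^{\eps d})$ and $F(d)\in2^{2^{\fO_\eps(d)}}$, for any fixed $\eps>0$.
\end{enumerate}
In both cases the product is computed by a linear circuit with coefficients in $[-1,1]$.
\end{restatable}

The additive term makes this algorithm impractical. Our lower bound shows that such a term is the price of any subexponential $f$. It also shows that, with bounded coefficients, $f$ must grow at least linearly.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
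There is a constant $c>0$ such that the following holds for all sufficiently large $d$ and all $n\ge2^d$.
\begin{enumerate}[(a)]
\item For some $d$-mixed-free $M\in\{0,1\}^{n\times n}$, every algebraic algorithm that computes $Mv$ needs at least $2^{cd}n/\log n$ operations.
\item For some $d$-mixed-free $M\in\{0,1\}^{n\times n}$, every linear circuit with coefficients in $[-1,1]$ that computes $Mv$ has at least $cdn$ gates.
\end{enumerate}
\end{restatable}

Taking $n=2^d$ in (a) shows that a bound $f(d)\cdot n$ that is valid for all $n$ must have $f(d)\in2^{\Omega(d)}$. In this sense the result of~\cite{KLO} is optimal. Taking $\log n=\lfloor2^{cd/2-1}\rfloor$ shows that a bound $f(d)\cdot n+F(d)$ with $f(d)\le2^{cd/2}$ must have $F(d)\ge n\in2^{2^{\Omega(d)}}$. For $\eps<c/2$, this matches Theorem~\ref{thm:upper}(b).

Let $T(n,d)$ be the least number of operations with which an algebraic algorithm can compute $Mv$, maximized over all $d$-mixed-free $M\in\{0,1\}^{n\times n}$. The two theorems locate a threshold at $d\in\Theta(\log\log n)$.

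\begin{restatable}{corollary}{corthr}\label{cor:thr}
For every fixed $\eps>0$, all sufficiently large $d$, and all $n\ge2^d$,
\[
2^{cd}\cdot\frac{n}{\log n}\;\le\;T(n,d)\;\le\;2^{\fO_\eps(d)}\cdot\frac{n}{\log n}+\fO_\eps(2^{\eps d}n).
\]
Thus, as $d\to\infty$, the cost per row $T(n,d)/n$ is $2^{\Theta(d)}$ if $\frac2c\log\log n\le d\le\log n$, and it is $2^{o(d)}$ if $d\in o(\log\log n)$.
\end{restatable}

The earlier methods do not become cheaper as $n$ grows. A \emph{rectangle-decomposition} partitions the $1$-entries into contiguous all-ones submatrices; the interval biclique partitions of~\cite{BGKM,BDPST} are rectangle-decompositions of a reordered matrix. The \emph{row-Hamming-sum} is the total Hamming distance between consecutive rows; it governs the method of Bj\"orklund and Lingas~\cite{BL} used in~\cite{ABM,KLO}.

\begin{restatable}{theorem}{thmrect}\label{thm:rect}
For all sufficiently large $d$ and all $n\ge2^d$ there is a $d$-mixed-free $M\in\{0,1\}^{n\times n}$ for which each of the following is $2^{\Omega(d)}n$, in every ordering of the rows and columns: the size of every rectangle-decomposition, the number of non-zero entries of the discrete derivative, the row-Hamming-sum, and the size of every linear circuit for $Mv$ with non-negative coefficients.
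\end{restatable}

In particular, of the two bounds $2^{\Omega(\sqrt d)}n$ and $2^{\fO(d)}n$ on rectangle-decompositions in~\cite{KLO}, the upper one is correct. The last item shows that the circuits of Theorem~\ref{thm:upper} must use cancellation.

\medskip
When multiplying two matrices, each block is applied to $n$ vectors anyway. We then need no repeated blocks, so the entries can be arbitrary and the savings start at much smaller~$n$.

\begin{restatable}{theorem}{thmmm}\label{thm:mm}
Given $d\ge2$, a $d$-mixed-free $M\in\R^{n\times n}$, and any $X\in\R^{n\times n}$, we can compute $MX$ in time $\fO(d^5\log^5d\cdot n^2)+2^{\fO(d^4\log^5d)}\cdot n$.
\end{restatable}

This is $\widetilde{\fO}(n^2)$ for $d\le(\log n)^{1/5}$, whereas the bound $2^{\fO(d)}n^2$ is $\widetilde{\fO}(n^2)$ only for $d\in\fO(\log\log n)$. The next lemma limits further extensions of the range.

\begin{restatable}{lemma}{lemsplit}\label{lem:split}
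Let $n=2^h\ge4$, $d\ge32h$, and $R=\lceil3h\cdot2^{32h^2/d}\rceil$. In time $\fO(Rn^2)$, a randomized algorithm with failure probability at most $2/n$ writes any given binary $n\times n$ matrix as a sum of $R$ binary $d$-mixed-free matrices.
\end{restatable}

For $d=\log^2n$ we have $R\in\fO(\log n)$. Reaching time $\widetilde{\fO}(n^2)$ for this $d$ would therefore give a randomized $\widetilde{\fO}(n^2)$-time algorithm for multiplying an \emph{arbitrary} binary matrix with a real one. Similarly, a bound $2^{o(d)}n^2$ valid for all $n$ and $d$ would give time $n^{2+\eps+o(1)}$ for that task, for every $\eps\in(0,1]$, by taking $d=\lceil32h/\eps\rceil$.

\smallskip
\noindent\emph{Structure of the paper.}
In \S\,\ref{sec2} we give the algorithms, proving Lemma~\ref{lem:der} and Theorems~\ref{thm:upper} and~\ref{thm:mm}. The block decomposition, Lemma~\ref{lem:blocks}, is proved in \S\,\ref{sec3}. Theorems~\ref{thm:lower} and~\ref{thm:rect}, Corollary~\ref{cor:thr}, and Lemma~\ref{lem:split} are proved in \S\,\ref{sec4}. Open questions are in \S\,\ref{sec5}, and the proof of Lemma~\ref{lem:batch} is in Appendix~\ref{appa}.

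\smallskip
\noindent\emph{Related work and sources of the techniques.}
That fast matrix multiplication makes many copies of one linear map cheaper than their separate evaluation goes back to Paul~\cite{Paul}. Lotti and Romani~\cite{LR} showed that for every $\eta>0$, a $b\times b$ matrix can be applied to $b^{\fO_\eta(1)}$ vectors at cost $\fO_\eta(b^{1+\eta})$ each; see~\cite{AvdBZ,Uzn} for recent progress on rectangular exponents. Their result, in place of Lemma~\ref{lem:batch}, would suffice for the operation count in Theorem~\ref{thm:upper}(b). Part (a) needs a polylogarithmic overhead, so we include a proof of Lemma~\ref{lem:batch}. We use it as a tool and claim no priority for it. The proof follows the group-theoretic method of Cohn and Umans~\cite{CU} and of Cohn, Kleinberg, Szegedy, and Umans~\cite{CKSU}. It replaces independent coordinates by nearly orthogonal directions, in the spirit of Nisan-Wigderson designs~\cite{NW}.

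Lemma~\ref{lem:blocks} follows from a version of the Marcus-Tardos theorem for very unbalanced matrices. Counting the rows that have many $1$-entries is a standard step in this area~\cite{MT,Fox}, and the repeated grouping of such rows appears in Cibulka and Kyn\v{c}l~\cite[Lemma~3.2]{CK}.

All our hard instances are obtained from Fox's random dyadic construction~\cite[Theorem~6]{Fox}. The analysis in his preprint gives $k$-grid-free matrices with $2^{\Omega(\sqrt k)}$ ones per row, and we need $2^{\Omega(k)}$. We prove the stronger bound, but do not regard it as new, since the corresponding bound for permutation patterns is attributed to Fox in~\cite{CK}. We combine it with three classical methods: counting zero-patterns~\cite{RBG}, Morgenstern's determinant bound~\cite{Mor}, and Nechiporuk's argument for matrices without a $2\times2$ all-ones submatrix, see~\cite{JS}.

\section{Algorithm for $d$-mixed-free matrices}\label{sec2}

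In this section we derive the two upper bounds from Lemmas~\ref{lem:blocks} and~\ref{lem:batch}. We start with the reduction to grid-free matrices.

\lemder*

\begin{proof}
Suppose that the derivative $D$ of $M$ has a $2d$-division, with row intervals $I_1,\dots,I_{2d}$ and column intervals $J_1,\dots,J_{2d}$, in which no cell is zero. For $x,y\in[d]$ pick $i\in I_{2x}$ and $j\in J_{2y}$ with $D_{i,j}\ne0$. The submatrix of $M$ on rows $i-1,i$ and columns $j-1,j$ is mixed, since equal rows or equal columns would give $D_{i,j}=0$. It lies within $(I_{2x-1}\cup I_{2x})\times(J_{2y-1}\cup J_{2y})$. Joining the intervals in pairs therefore gives a $d$-division of $M$ in which all cells are mixed, a contradiction.
\end{proof}

\thmupper*

\begin{proof}
Let $k=2d$, let $s$ be an integer with $k\le s\le2^k$, to be chosen below, and take $b$ from Lemma~\ref{lem:blocks} and $\mu,N$ from Lemma~\ref{lem:batch}.

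During preprocessing we compute $D$, which is $k$-grid-free, and partition it into $B\le(s+2)\lceil n/b\rceil$ blocks. For each block we store the lists of its rows and columns, and its \emph{type}: the submatrix on these rows and columns, padded with zeros to size $b\times b$. The entries of $D$ lie in $\{-2,\dots,2\}$, so there are at most $5^{b^2}$ types. We group the blocks by type with radix sort, and preprocess each type by Lemma~\ref{lem:batch}. Finally, we split the blocks of each type into \emph{batches} of $N$, of which only the last may be incomplete. All this takes time $\fO((n+b)^2)+5^{b^2}2^{\fO(\mu)}\subseteq\fO(n^2)+2^{\fO(b^2)}$.

\begin{figure}[ht]
\small
\textbf{Input:} the batches of blocks of $D$, and a vector $v\in\R^n$\\
\textbf{Output:} $Mv$
\begin{enumerate}[1.,nosep]
\item Compute the suffix sums $x=S^\intercal v$, and set $y=0^n$.
\item For each batch, of type $A$:
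\begin{enumerate}[(i),nosep]
\item for each block of the batch, collect the entries of $x$ indexed by its columns;
\item multiply $A$ with all these vectors, padded with zeros, using Lemma~\ref{lem:batch};
\item for each block, add its result to the entries of $y$ indexed by its rows.
\end{enumerate}
\item Return the prefix sums $Sy$.
\end{enumerate}
\caption{A matrix-vector product computed in batches of equal blocks.}\label{fig:alg}
\end{figure}

The product is computed as in Figure~\ref{fig:alg}. The blocks sum to $D$, so $y=Dx$ after the second step, and the output is $SDS^\intercal v=Mv$. Outside the calls to Lemma~\ref{lem:batch} the only arithmetic on the vector is addition, so the computation is a linear circuit with coefficients in $[-1,1]$. There are at most $B/N+5^{b^2}$ batches, so the time is
\[
\fO\bigl(n+(B/N+5^{b^2})\cdot\mu bN\bigr)\subseteq\fO(s\mu n)+2^{\fO(b^2)}.
\]

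For (a), take $s=k$. Then $\log b\in\fO(d\log d)$ and $\mu\in\fO(d^4\log^5d)$. For (b), assume $\eps\le1$ and take $s=\max\{k,\lceil2^{\eps d/2}\rceil\}$. Then $2k/\log s\le8/\eps$, so $\log b\in\fO_\eps(d)$ and $s\mu\in\fO_\eps(2^{\eps d})$.
\end{proof}

Mixed-freeness is preserved under transposition, so the same bounds hold for $v^\intercal M$.

\thmmm*

\begin{proof}
Take $s=k=2d$, so that $\mu\in\fO(d^4\log^5d)$, and partition $D$ into $B\le(2d+2)\lceil n/b\rceil$ blocks as before. We have $MX=SD(S^\intercal X)$, and the products with $S$ and $S^\intercal$ take time $\fO(n^2)$. We preprocess each block separately by Lemma~\ref{lem:batch} and apply it to the $n$ columns of $S^\intercal X$, in $\lceil n/N\rceil$ rounds. This costs $\fO(\mu bn)+2^{\fO(\mu)}$ per block. Since $d\le b\in2^{\fO(\mu)}$, the total is $\fO(d\mu n^2)+2^{\fO(\mu)}n$.
\end{proof}

\section{Grid-free matrices and block decompositions}\label{sec3}

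In this section we prove Lemma~\ref{lem:blocks}. Only the positions of the non-zero entries matter, so all matrices are binary. Throughout, $k\ge2$.

A matrix fails to be $k$-grid-free exactly if it has $k$ disjoint row intervals and $k$ disjoint column intervals whose $k^2$ intersections all contain a $1$. Hence $k$-grid-freeness is preserved by deleting rows, columns, or $1$-entries, and by adding all-zero rows or columns. It is also preserved by \emph{contracting} consecutive rows, i.e., replacing them by their entrywise OR.

Fox~\cite[Theorem~13]{Fox} proved that a $k$-grid-free $n\times n$ matrix has at most $3k2^{8k}n$ ones. By padding, every $k$-grid-free $n\times m$ matrix $A$ satisfies
\begin{equation}\label{eq:fox}
|A|<2^{10k}\max\{n,m\}.
\end{equation}
We show that the exponential factor can be moved to the shorter side of the matrix.

A \emph{rooted subtree} of a binary tree is a non-empty set of nodes that is closed under taking parents. There are at most $4^z$ rooted subtrees with at most $z$ nodes. Indeed, listing the nodes in preorder, with two bits telling which children are present, is a prefix-free encoding. We say that a set of rows \emph{occupies} a column if one of the rows has a $1$ in it.

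\begin{lemma}\label{lem:square}
Let $s=2^\ell$ for an integer $\ell$, with $k^2\le s\le2^{10k}$. In a $k$-grid-free matrix, any $2^{100k}$ rows with at least $s$ ones each occupy more than $s^2$ columns.
\end{lemma}

\begin{proof}
Suppose not. Restrict the matrix to these rows and the columns they occupy, and pad it to exactly $s^2$ columns. View the columns as the leaves of a complete binary tree of height $2\ell$, so that each node is an interval of columns.

We assign a small rooted subtree to each row. Fix a row, and let the \emph{weight} of a node be the number of ones of the row in its interval. We grow a rooted subtree $U$, starting from the root alone. At all times, the leaves of $U$ have positive weights and together contain all ones of the row.

While $U$ has fewer than $k$ leaves, one of them has weight at least $s/k\ge2^{\ell/2}$. From this leaf we walk down to a single column. In each step we add to $U$ all children of positive weight and move to a heaviest one. The walk adds at most $4\ell$ nodes. The weight falls to $1$ along the walk, and it falls only in steps that add two children, by a factor of at most two each time. So there are at least $\ell/2$ such steps, and each increases the number of leaves of $U$ by one.

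After at most $\lceil2k/\ell\rceil$ walks, $U$ has at least $k$ leaves. Its number of nodes is then at most
\[
1+4\ell\lceil2k/\ell\rceil\le1+8k+4\ell\le48k+1.
\]
Since $k\cdot4^{48k+1}\le2^{100k}$, some $k$ rows receive the same subtree. Any $k$ of its leaves are disjoint column intervals, and each of the $k$ rows has a $1$ in each of them. This contradicts $k$-grid-freeness.
\end{proof}

\begin{lemma}\label{lem:lop}
For every integer $s$ with $k\le s\le2^k$ there is an integer $b\ge s$, with $b\in2^{\fO(k\log(2k/\log s))}$, such that every $k$-grid-free $n\times m$ matrix has at most $sn+bm$ ones.
\end{lemma}

\begin{proof}
Fix $m$. Let $\rho(t)$ be the least positive integer such that no $k$-grid-free matrix with $m$ columns has $\rho(t)$ rows with at least $t$ ones each, or infinity if there is none. The function $\rho$ is non-increasing, and by~\eqref{eq:fox} we have $\rho(t)\le m$ for $t\ge2^{10k}$.

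Let $t=2^\ell$ with $k^2\le t\le2^{10k}$. We claim that $\rho(t)\le2^{100k}\rho(t^2)$. Otherwise, take $2^{100k}\rho(t^2)$ rows with at least $t$ ones each, delete all other rows, and contract consecutive groups of $2^{100k}$ rows. By Lemma~\ref{lem:square} this leaves $\rho(t^2)$ rows with more than $t^2$ ones each, which is impossible. Applying the claim until the exponent reaches $10k$, we obtain
\begin{equation}\label{eq:rho}
\rho(2^\ell)\le2^{100k\lceil\log(10k/\ell)\rceil}\cdot m .
\end{equation}

We now bound $\rho(s)$. If $s\ge2k^2$, we use~\eqref{eq:rho} with $\ell=\lfloor\log s\rfloor$. If $s<2k^2$, let $t$ be the power of two with $k^2\le t<2k^2$. Any $k\binom tk$ rows with at least $k$ ones each occupy more than $t$ columns, as otherwise $k$ of them would have ones in the same $k$ columns. Contracting groups as above and using~\eqref{eq:rho} gives
\[
\rho(s)\le\rho(k)\le k\binom tk\rho(t)\in2^{\fO(k\log k)}m,
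\]
and in this case $\log k\in\fO(\log(2k/\log s))$. In both cases, $\rho(s)\le\beta m$ for an explicit positive integer $\beta\in2^{\fO(k\log(2k/\log s))}$ that depends only on $k$ and $s$.

In a $k$-grid-free $n\times m$ matrix, the rows with fewer than $s$ ones contain at most $sn$ ones in total. There are fewer than $\beta m$ other rows, and by~\eqref{eq:fox} they contain at most $2^{10k}\beta m$ ones. We set $b=2^{10k}\beta$.
\end{proof}

\lemblocks*

\begin{proof}
Take $b$ from Lemma~\ref{lem:lop}, and cut the matrix into $m=\lceil n/b\rceil$ \emph{strips} of at most $b$ consecutive rows. Let $a_i$ be the number of columns that the $i$-th strip occupies. Contracting every strip gives a $k$-grid-free $m\times n$ matrix with $\sum_ia_i$ ones. Lemma~\ref{lem:lop}, applied to its transpose, gives $\sum_ia_i\le sn+bm$.

Split the columns occupied by the $i$-th strip into $\lceil a_i/b\rceil$ groups of size at most $b$. The entries of the strip in one group form a $b$-block. The number of blocks is at most
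\[
m+\frac1b\sum_ia_i\le2m+\frac{sn}b\le(s+2)m.
\]
The blocks are found by scanning the strips. There are at most $m^2$ of them, so writing each as a $b\times b$ array takes total time $\fO((n+b)^2)$.
\end{proof}

\noindent\emph{Corrupted input.}
Like the algorithms of~\cite{KLO}, ours tolerates errors at unknown positions. Flipping $e$ entries of $M$ changes at most $4e$ entries of $D$, and so increases $\sum_ia_i$ by at most $4e$. The time of a product in Theorem~\ref{thm:upper}(a) then grows by $\fO(d^4\log^5d\cdot e)$.

\section{Lower bounds}\label{sec4}

In this section we construct the hard instances. We begin with Fox's random matrices~\cite{Fox}. The only change to his analysis is that the union bound ranges over rooted subtrees, rather than over arbitrary sets of dyadic intervals.

\begin{lemma}\label{lem:fox}
Let $h\ge1$, $w=2^h$, and $k\ge8$. In time $\fO(w^2)$ we can sample a binary $w\times w$ matrix in which each entry is $1$ with probability at least $2^{-32h^2/k}$, and which is $k$-grid-free with probability at least $1-2^{-k}$.
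\end{lemma}

\begin{proof}
The dyadic intervals of $[w]$ form a complete binary tree of height $h$. Declare each pair $(I,J)$ of dyadic intervals \emph{open}, independently, with probability $1-4/k$. Set the entry $(i,j)$ to $1$ if all $(h+1)^2$ pairs with $i\in I$ and $j\in J$ are open. As $1-x\ge4^{-x}$ for $0\le x\le1/2$, this has probability at least $2^{-8(h+1)^2/k}\ge2^{-32h^2/k}$. The entries can be computed by dynamic programming over the $(2w-1)^2$ pairs.

Suppose that some $k$-division has no zero cell. Map each of its row intervals to the smallest dyadic interval containing it. This map is injective: an interval mapped to $I$ contains the two middle elements of $I$, or equals $I$ if $I$ is a singleton. The images and their ancestors thus form a rooted subtree $U$ with at least $k$ nodes. Define $V$ in the same way for the columns. For each $(I,J)\in U\times V$, the set $I\times J$ contains a cell, and hence a $1$-entry, so $(I,J)$ is open.

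Prune $U$ and $V$ to rooted subtrees with exactly $k$ nodes each. There are at most $16^k$ such pairs of subtrees. The probability that one of them has all its $k^2$ pairs open is at most $16^k(1-4/k)^{k^2}\le(16/e^4)^k\le2^{-k}$.
\end{proof}

For the proofs of Theorems~\ref{thm:lower} and~\ref{thm:rect}, let $d$ be large and $n\ge2^d$. We fix
\[
k=d-2,\qquad h=\lfloor k/320\rfloor,\qquad w=2^h,
\]
so that $w\in2^{\Omega(d)}$ and $w\le n$. Count the ones of the matrix of Lemma~\ref{lem:fox} if it is $k$-grid-free, and count zero otherwise. The expectation is at least $(w^{-0.1}-2^{-k})w^2$. We may therefore fix a $k$-grid-free $w\times w$ matrix $Q$ with
\begin{equation}\label{eq:Q}
|Q|\ge w^{1.9}/2 .
\end{equation}
To reach size $n\times n$ we repeat small matrices along the diagonal.

\begin{lemma}\label{lem:diag}
A block-diagonal matrix whose diagonal blocks are $k$-grid-free is $(k+2)$-grid-free, and hence $(k+2)$-mixed-free.
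\end{lemma}

\begin{proof}
Suppose that a $(k+2)$-division has no zero cell. Take a non-zero entry in its top right cell, say in the $p$-th diagonal block, and one in its bottom left cell, say in the $p'$-th. Comparing their rows gives $p\le p'$, and comparing their columns gives $p'\le p$. So both lie in the same diagonal block. This block then contains the inner $k\times k$ cells of the division, a contradiction.
\end{proof}

\thmlower*

\begin{proof}
(a) We first recall why it suffices to consider linear circuits. The inputs that follow a given path of an algebraic computation tree form a semialgebraic set. Finitely many such sets cover $\R^n$, so one of them has an interior point $v_0$. Replace every value computed on this path by its differential at $v_0$. Constants become zero, each arithmetic operation becomes a gate $\alpha x+\beta y$, and the outputs, being linear, stay the same. We obtain a linear circuit for $Mv$ with no more gates than the path has operations.

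Let $t$ be the least number of gates that suffices for every $d$-mixed-free binary $n\times n$ matrix. Clearly $t\le n^2$. Also $t\ge\lfloor n/2\rfloor$, because of the matrix with $2\times2$ all-ones diagonal blocks.

We count the binary matrices computed by circuits with $t$ gates. There are at most $(n+t+1)^{2t+n}\in n^{\fO(t)}$ ways to choose the operands of the gates and the outputs. Once these are fixed, the $n^2$ entries of the computed matrix are polynomials of degree at most $t$ in the $2t$ coefficients. By R\'onyai, Babai, and Ganapathy~\cite{RBG}, a sequence of $a$ polynomials of degree at most $t$ in $u$ variables has at most $\binom{at+u}{u}$ zero-patterns. Here this is $\binom{n^2t+2t}{2t}\in n^{\fO(t)}$. A binary matrix is determined by its zero-pattern, so at most $n^{\fO(t)}$ binary matrices are computed.

Now place $\lfloor n/w\rfloor\ge n/(2w)$ copies of $Q$ along the diagonal and pad with zeros. By~\eqref{eq:Q}, the result has at least $w^{0.9}n/4$ ones. By Lemma~\ref{lem:diag} it is $d$-grid-free, so every subset of its ones forms a $d$-mixed-free matrix. Hence $2^{w^{0.9}n/4}\le n^{\fO(t)}$, which gives $t\in\Omega(w^{0.9}n/\log n)$.

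\smallskip
(b) We find a matrix of large determinant within $Q$. Let $m=\lfloor w^{0.9}/8\rfloor$, and choose $m$ ones of $Q$ in distinct rows and columns, one at a time. At each step at least $|Q|-2wm\ge w^{1.9}/4$ ones are available, so there are at least $(w^{1.9}/4)^m/m!$ such sets. As $Q$ has at most $(w^m/m!)^2$ submatrices of size $m\times m$, one of them, say $P$, has permanent
\[
\operatorname{per}P\ge m!\,(w^{-0.1}/4)^m\ge(mw^{-0.1}/12)^m .
\]
Replace each $1$ of $P$ by $(1+\xi)/2$, with an independent uniform sign $\xi$ for each entry. The determinant of the resulting binary matrix $P'$ is a multilinear polynomial in the signs. It has $\operatorname{per}P$ monomials of degree $m$, each with coefficient $\pm2^{-m}$. Distinct monomials are orthogonal, so for large $w$,
\[
\mathbb{E}\bigl[(\det P')^2\bigr]\ge4^{-m}\operatorname{per}P\ge(mw^{-0.1}/48)^m\ge w^{m/2}.
\]
Fix an outcome $P'$ with $\lvert\det P'\rvert\ge w^{m/4}$. It is $k$-grid-free. Let $M$ have $\lfloor n/m\rfloor\ge n/(2m)$ copies of $P'$ along the diagonal, and ones in the remaining diagonal positions. By Lemma~\ref{lem:diag}, $M$ is $d$-mixed-free, and $\lvert\det M\rvert\ge w^{n/8}$.

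We finish with Morgenstern's argument~\cite{Mor}. Consider the largest absolute value of a determinant formed by $n$ of the linear forms computed so far. It is $1$ at the start, and by multilinearity a gate with coefficients in $[-1,1]$ at most doubles it. So the circuit has at least $\log\lvert\det M\rvert\ge hn/8\in\Omega(dn)$ gates.
\end{proof}

\corthr*

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). For the upper bound, take $F$ from Theorem~\ref{thm:upper}(b). If $n\ge F(d)$, that theorem gives $T(n,d)\in\fO_\eps(2^{\eps d}n)$. Otherwise $\log n\in2^{\fO_\eps(d)}$, and the bound $T(n,d)\in2^{\fO(d)}n$ of~\cite{KLO} is at most $2^{\fO_\eps(d)}n/\log n$.

If $d\ge\frac2c\log\log n$, the lower bound is at least $2^{cd/2}n$. If $d\in o(\log\log n)$, then for each fixed $\eps$ the first term of the upper bound is eventually at most $n$.
\end{proof}

\thmrect*

\begin{proof}
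Keep each $1$ of $Q$ independently with probability $w^{-0.7}$. In expectation at least $w^{1.2}/2$ ones remain, and they form at most $\binom w2^2w^{-2.8}\le w^{1.2}/4$ all-ones $2\times2$ submatrices, not necessarily contiguous. Delete one entry from each of these. For some outcome at least $w^{1.2}/4$ ones are left. Let $M$ consist of $\lfloor n/w\rfloor$ diagonal copies of this outcome, padded with zeros. Then $M$ is $d$-mixed-free and $|M|\ge w^{0.2}n/8$. Moreover, any two rows have at most one common $1$, and so do any two columns. We show that all four quantities are at least $|M|-2n$.

Fix any ordering of the rows and columns. Fewer than $n$ ones have a $1$ directly above them, and fewer than $n$ have a $1$ directly to their left. Every other $1$-entry $(i,j)$ is the top left corner of its rectangle, in any rectangle-decomposition, and satisfies $D_{i,j}\ge1$. Also, every $1$ with a $0$ directly above it contributes to the row-Hamming-sum, and at most $n$ ones lie in the first row. This proves the first three bounds.

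Finally, take a linear circuit with non-negative coefficients, and remove the wires with coefficient zero. Nothing cancels, so each gate depends on exactly those inputs from which it is reachable. For a row with $a\ge1$ ones, choose paths from its $a$ inputs to its output so that they form a tree. This tree has $a-1$ branching gates. Each of them depends on at least two inputs, all belonging to the row, so it is not a branching gate for any other row. The circuit thus has at least $|M|-n$ gates.
\end{proof}

It remains to prove the reduction from arbitrary binary matrices.

\lemsplit*

\begin{proof}
Sample $R$ independent matrices by Lemma~\ref{lem:fox}, with $w=n$ and $k=d$. The probability that some position is zero in all of them is at most $n^2e^{-3h}\le1/n$. Since $d\ge32h$, we have $R\le3hn$, so the probability that some sample is not $d$-grid-free is at most $3hn\cdot n^{-32}\le1/n$. If neither event occurs, assign each $1$ of the input to the first sample that has a $1$ in its position. The entries assigned to one sample form a $d$-grid-free, and hence $d$-mixed-free, matrix.
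\end{proof}

\section{Conclusions}\label{sec5}

For algebraic algorithms, the worst-case cost per row of multiplying a $d$-mixed-free binary matrix with a vector is exponential in $d$ for $n$ between $2^d$ and a doubly exponential threshold. It is polynomial in $d$ for sufficiently large $n$. The savings come from the clustering of the discrete derivative, and cannot be obtained by reducing its size through reordering.

Three questions remain. First, for a polynomial factor $f(d)$, we only know that the best additive term lies between $2^{2^{\Omega(d)}}$ and $2^{2^{\fO(d\log d)}}$. Second, with bounded coefficients the best factor lies between $\Omega(d)$ and $\fO(d^5\log^5d)$, and with unrestricted coefficients we have no superconstant lower bound on it. In particular, we do not improve the $\fO(dn)$ bound of~\cite{KLO} for $d$-twin-ordered matrices. Third, our algorithms use the given ordering. Can the same time per product be reached after polynomial-time preprocessing, if a $d$-mixed-free ordering exists but is not known?

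\appendix

\section{Proof of Lemma~\ref{lem:batch}}\label{appa}

\lembatch*

\begin{proof}
We embed the $N$ products into one convolution over an abelian group of order $\fO(bN)$. Let $q=2^r$, so that $q\ge4$ and $b<q\le2b$. After padding with zeros, we may index the rows and columns of $A$ by the non-zero vectors of $\{0,1\}^r$.

\paragraph*{The group.}
Let $L$ be the power of two with $32r^3\le L<64r^3$, and let $\delta=\lfloor L/(4r)\rfloor$ and $K=q/4$. By Hoeffding's inequality, the inner product of a random and a fixed vector in $\{-1,1\}^L$ exceeds $L/(4r)$ in absolute value with probability at most $2e^{-L/(32r^2)}\le2e^{-r}<1/K$. We can thus greedily choose $u_1,\dots,u_K\in\{-1,1\}^L$ with
\[
|\langle u_\sigma,u_\tau\rangle|\le\delta\qquad\text{for all }\sigma\ne\tau .
\]
Let $G=\Z_{2L}^L$, and define $\chi_\sigma\colon G\to\Z_{2L}$ by $\chi_\sigma(x)=\langle u_\sigma,x\rangle$. Adding $u_\sigma$ to $x$ changes $\chi_\sigma(x)$ by $L$, and changes every other $\chi_\tau(x)$ by at most $\delta$.

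For an integer $a$ with $|a|\le\delta$, let $I_a=\{-a,\dots,L-1+a\}\subseteq\Z_{2L}$. For uniform $x\in G$, the event $\chi_\sigma(x)\in I_a$ has probability $1/2+a/L$. It is independent of the event $\chi_\tau(x)\in I_{a'}$ whenever $\tau\ne\sigma$. Indeed, $u_\sigma$ and $u_\tau$ agree in some coordinate and differ in another. The image of $(\chi_\sigma,\chi_\tau)$ is therefore generated by $(1,1)$ and $(1,-1)$, and consists of all pairs of equal parity. Independence follows because each $I_a$ contains equally many even and odd residues.

\paragraph*{The positions.}
Let $C_\sigma$ be the set of all $x=(x_1,\dots,x_r)\in G^r$ such that
\begin{itemize}[nosep]
\item $\chi_\sigma(x_p)\in I_{-\delta}$ for every $p\in[r]$, and
\item for every $\tau\ne\sigma$ there is a $p\in[r]$ with $\chi_\tau(x_p)\notin I_\delta$.
\end{itemize}
By the independence above, a union bound over $\tau$, and $\delta/L\le1/(4r)$,
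\[
\frac{|C_\sigma|}{|G|^r}\ge\Bigl(\frac12-\frac\delta L\Bigr)^r\Bigl(1-K\Bigl(\frac12+\frac\delta L\Bigr)^r\Bigr)\ge\frac1{2q}\Bigl(1-\frac{\sqrt e}4\Bigr)\ge\frac1{4q}.
\]
For $i\in\{0,1\}^r$, write $i\cdot u_\sigma=(i_1u_\sigma,\dots,i_ru_\sigma)\in G^r$. Call $z\in G^r$ \emph{$\sigma$-clean} if $\chi_\sigma(z_p)\in I_0$ for all $p$. Every $x\in C_\sigma$ and $i\in\{0,1\}^r$ have the following properties.
\begin{enumerate}[(P1)]
\item Given $\sigma$, the element $z=x+i\cdot u_\sigma$ determines $i$ and $x$. This holds since $i_p=1$ exactly if $\chi_\sigma(z_p)\notin I_0$.
\item If $\tau\ne\sigma$, then $x+i\cdot u_\tau$ is $\sigma$-clean. This holds since a change by at most $\delta$ moves $I_{-\delta}$ into $I_0$.
\item If $i\ne0$, then $x+i\cdot u_\sigma$ is not $\tau$-clean for any $\tau$. For $\tau=\sigma$, look at a coordinate with $i_p=1$. For $\tau\ne\sigma$, some $\chi_\tau(x_p)$ lies outside $I_\delta$, and after a change by at most $\delta$ it lies outside $I_0$.
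\end{enumerate}

\paragraph*{The convolution.}
Let $H=G^r\times G^r$, so that $\log|H|=2rL\log(2L)\in\fO(\mu)$. We index the input vectors by the triples $(\sigma,x,y)$ with $x,y\in C_\sigma$. Their number $N$ satisfies
\[
\frac{|H|}{64q}\le N\le\frac{|H|}{4q},
\]
where the upper bound holds because (P1) gives $|C_\sigma|\le|G|^r/q$. Write $[z,z']$ for the basis element of the group algebra $\R[H]$ given by $(z,z')\in H$, and set
\[
\Phi=\sum_{(\sigma,x,y)}\;\sum_{j\ne0}v^{(\sigma,x,y)}_j\,[x,\;y+j\cdot u_\sigma],
\qquad
\Psi=\sum_{\tau=1}^K\;\sum_{i',j'\ne0}A_{i',j'}\,[i'\cdot u_\tau,\;-j'\cdot u_\tau].
\]
Fix a triple $(\sigma',x',y')$ and an index $i\ne0$. We claim that the coefficient of $[x'+i\cdot u_{\sigma'},\,y']$ in $\Phi\Psi$ is the $i$-th entry of $Av^{(\sigma',x',y')}$. A term of $\Phi$ and a term of $\Psi$ contribute to this coefficient exactly if
\[
x+i'\cdot u_\tau=x'+i\cdot u_{\sigma'}\qquad\text{and}\qquad y'+j'\cdot u_\tau=y+j\cdot u_\sigma .
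\]
By (P3), neither right-hand side is clean for any index. By (P2), the first equation then forces $\tau=\sigma$, and the second forces $\tau=\sigma'$. Now (P1) gives $x=x'$, $i'=i$, $y=y'$, and $j'=j$. The coefficient is thus $\sum_{j\ne0}A_{i,j}v_j^{(\sigma',x',y')}$, as claimed.

\paragraph*{Running time.}
During preprocessing we find the vectors $u_\sigma$ and the sets $C_\sigma$ by exhaustive search, and we list all input and output positions. We also compute the roots of unity of order $2L$ and the Fourier transform $\widehat\Psi$. This takes time $2^{\fO(\mu)}$.

To multiply, we assemble $\Phi$, transform it, multiply pointwise by $\widehat\Psi/|H|$, and apply the unnormalized inverse transform. As $H$ is a power of the cyclic group of order $2L$, a power of two, the FFT does this in time $\fO(|H|\log|H|)\subseteq\fO(\mu bN)$.

The complex constants used are roots of unity and the values of $\widehat\Psi/|H|$. If the entries of $A$ lie in $[-2,2]$, the latter have modulus at most $2Kq^2/|H|\le1$. Separating real and imaginary parts gives a real linear circuit with coefficients in $[-1,1]$.
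\end{proof}

\end{document}
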